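# The Memory Capacity of Neural Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Between the observations of an irregular time series, a Neural Stochastic Differential Equation (Neural SDE) must hold its past in a noisy latent state. We determine, to leading order in the width $d$, how much information can survive a long gap. We assume that the noise covariance is at least $\sigma^2I$, the activations have mean square at most $P$, and the drift has size at most $K$ per neuron.

If $K$ bounds the root mean square of the drift, the capacity is $\log_+(2K\sqrt P/\sigma^2)$ nats per neuron. If $K$ bounds every coordinate, as with a `tanh` output layer, the capacity is that of a Laplace channel, which we compute. The upper bounds follow from an optimal transport inequality for Itô processes. They allow time-dependent, non-gradient drifts and state-dependent diffusions.

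Every smaller rate is attained, for a time exponential in $d$, by a Langevin-type Neural SDE with a randomized initial encoding. Its drift is a network of polynomial size whose Lipschitz constant depends on the rate but not on $d$. With networks of unrestricted size, this class runs every finite automaton at the same rates, provided that observations are at least a constant time apart.

## 1 Introduction

Neural differential equations model a time series through a latent state that evolves in continuous time (Chen et al., 2018; Kidger et al., 2020). Neural SDEs add a diffusion term (Tzen & Raginsky, 2019; Liu et al., 2019). When observations are missing, the latent state is the model's only record of earlier data, and the diffusion keeps corrupting it.

Oh, Lim & Kim (2024) asked how the drift and diffusion should be chosen. They proposed Langevin-type, Linear Noise and Geometric Neural SDEs, and gave Wasserstein bounds between the outputs for an input and its perturbation. These bounds tend to zero with the depth for *any* two inputs. They therefore express robustness as forgetting, whereas a useful model must also keep different inputs apart. This leaves two questions. How much can a stable Neural SDE remember? Which drift and diffusion remember the most?

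This paper answers both for wide models and long gaps, under a noise floor and budgets on the activations and the drift. There are four contributions.

First, we prove an information bound at every width and depth, in which no derivative of either coefficient appears (Theorem 3.5). Second, we obtain sharp converses for both a mean-square and a coordinatewise drift budget (Theorem 3.6). Third, we match them with Langevin-type models of polynomial size, whose outputs are also unchanged by small perturbations of the initial state (Theorem 3.7). Thus no diffusion above the floor has greater capacity than constant isotropic noise. Finally, we show that finite-state computation on separated, irregularly timed observations is possible at the same rates as storage (Theorem 3.8).

## 2 Related Work & Preliminaries

**Notations.** For $z\in\mathbb R^d$, $|z|$ is the Euclidean norm, $|z|_1$ is the $\ell^1$ norm, and $\|z\|=|z|/\sqrt d$. Logarithms are natural, and $\log_+=\max(\log,0)$. We write $I$ for mutual information, $H$ for discrete entropy and $\mathrm{KL}$ for relative entropy. The differential entropy of $Z\in L^2$ is $h(Z)$, with $h(Z)=-\infty$ if $Z$ has no density. Finally, $\operatorname{clip}(u)=\min(1,\max(0,u))$.

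### 2.1 Memory in noisy dynamical systems

**Forgetting at fixed width.** Noise reduces analog recurrent networks to finite automata (Maass & Orponen, 1998), and Gaussian noise excludes unbounded memory (Maass & Sontag, 1999). Polyanskiy & Wu (2016) quantify the loss of information along a chain of power-constrained Gaussian channels. Our results describe what can be kept before this eventual loss.

**Reliable storage.** Computation and storage with unreliable parts go back to von Neumann (1956) and Taylor (1968). Chaudhuri & Fiete (2019) build Hopfield networks with exponentially many robust states from expander codes.

The closest work is Tanabe (2026). For a discrete model of persistent noise and limited repair, it identifies the maximal information density with the capacity of a binary symmetric channel. Its converse allows collective, time-dependent repair, and its codes have exponentially long lifetimes. We ask the corresponding question for diffusions. Here the state is continuous, the noise is itself a design variable, and the repair must be carried out by a Lipschitz vector field.

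**Tools.** Applying the arithmetic–geometric mean inequality to the Jacobian of a transport map is Gromov's (1986) idea. Cordero-Erausquin, Nazaret & Villani (2004) developed it with the Brenier map. Convex test functions for Itô processes appear in Krylov's estimates (Krylov, 1980), and maximal covariance with a Gaussian appears in martingale transport (Backhoff-Veraguas et al., 2020). Our construction uses concatenated codes (Forney, 1966) and in-place computation (Burckel, Gioan & Thomé, 2014).

### 2.2 Limitations of the Fisher information argument

Consider a diffusion with drift $f$, covariance $2a$ and smooth density $q_t$, and put $s=\nabla\log q_t$. Formally,
$$\frac{\mathrm d}{\mathrm dt}h(q_t)=\mathbb E\big[s^\top a\,s-(f-\operatorname{div}a)\cdot s\big].$$
For constant $a$, Cauchy–Schwarz and Stam's (1959) inequality turn this into a lower bound on the entropy.

This classical route has two shortcomings here. A diffusion network contributes the extra drift $-\operatorname{div}a$, which no budget on $f$ controls. Also, Cauchy–Schwarz sees only the Euclidean norm of $f$, so it misses the sharp constant for `tanh` drifts. We avoid both by tracking a transport functional in place of the entropy.

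## 3 Methodology

### 3.1 The models and their budgets

During a gap in the data, a Neural SDE evolves by
$$\mathrm dz(t)=f(t,z(t))\,\mathrm dt+g(t,z(t))\,\mathrm dW(t),\qquad z(t)\in\mathbb R^d,\quad 0\le t\le T. \tag{1}$$
Any fixed control path is absorbed into the time dependence. The information to be remembered is a random variable $M$, which enters only through $z(0)$. The Langevin-type models constructed below have $g=\sigma I$.

**Assumption 3.1.** The coefficients are measurable, and they are locally Lipschitz and of linear growth in $z$, uniformly in $t$. The pair $(M,z(0))$ is independent of $W$, and $z(0)\in L^2$.

The constants in this assumption may depend on $d$. They enter none of our bounds.

**Assumption 3.2** (Noise floor). $gg^\top\succeq\sigma^2I$ everywhere, with $\sigma>0$.

**Assumption 3.3** (Budgets). We have $\frac1T\int_0^T\mathbb E\|z(t)\|^2\mathrm dt\le P$, and one of the following holds:

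- *(rms)* $\frac1T\int_0^T\mathbb E\|f(t,z(t))\|^2\mathrm dt\le K^2$;
- *(peak)* $|f_i|\le K$ everywhere, for every coordinate $i$.

These budgets correspond to the two kinds of output layer in Oh et al. (2024). A `tanh` layer gives the peak bound with $K=1$. For a linear layer, their dissipativity and growth assumptions, normalized by the width, read
$$f\cdot z/d\le b-m\|z\|^2,\qquad \|f\|\le K_0(1+\|z\|).$$
When $g=\sigma I$, Itô's formula then gives the rms budget with $P=(b+\sigma^2/2)/m$ and $K=K_0(1+\sqrt P)$, provided that $\mathbb E\|z(0)\|^2\le P$.

The capacity depends only on $p=4K^2P/\sigma^4$. Define
$$C_{\rm rms}(p)=\tfrac12\log_+p,\qquad C_{\rm peak}(p)=\Big[\inf_{\lambda\ge1}\Big\{\log\frac{Z(\lambda)}{2e}+\frac p{2\lambda}\Big\}\Big]^+,$$
where
$$Z(\lambda)=\int_{1-\lambda}^{\lambda-1}e^{-x^2/(2\lambda)}\,\mathrm dx+2e^{-(\lambda-1)^2/(2\lambda)}.$$
We write $C$ for whichever matches the budget in use. Taking $\lambda=1$ shows that $C_{\rm peak}(p)=0$ for $p\le2$.

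**Proposition 3.4.** *Let $p>2$, and let $\xi$ have density $\frac12e^{-|x|}$. Then*
$$C_{\rm peak}(p)=\max\{I(U;U+\xi):U\text{ independent of }\xi,\ \mathbb EU^2\le p-2\}>0,$$
*and*
$$\tfrac12\log\frac{\pi(p-2)}{2e}\le C_{\rm peak}(p)\le\tfrac12\log\frac{\pi p}{2e}.$$

Thus, for large $p$, the coordinatewise bound costs $\frac12\log(2e/\pi)\approx0.27$ nats per neuron. The proof is in Appendix A.2.

### 3.2 Limits for every drift and diffusion

Put $a=gg^\top/2$ and
$$D_t=\exp\Big(\frac1d\,\mathbb E\log\det a(t,z(t))\Big),\qquad \overline D=\frac1T\int_0^TD_t\,\mathrm dt .$$

**Theorem 3.5** (Information bound). *Let Assumption 3.1 hold, with $\overline D>0$. Suppose that $\mathbb E\|z(t)\|^2\le P$ and $\mathbb E\|f(t,z(t))\|^2\le K^2$ for all $t\le T$. Then*
$$I(M;z(T))\le d\,\log\frac{K\sqrt P+P/T}{\overline D}.$$

No noise floor is needed here, so the bound covers the Linear Noise and Geometric classes with diagonal noise. For $g=\sigma\operatorname{diag}(z)$, the quantity $D_t$ is $\sigma^2/2$ times the geometric mean of the squared activations. These models can thus exceed the bound for additive noise only when that geometric mean is small.

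**Theorem 3.6** (Converse). *Fix $K,P,\sigma$, a type of budget, and $R>C$. There is $T_0$ such that the following statements hold for every $d$, every $T\ge T_0$ and every model satisfying Assumptions 3.1 and 3.2.*

*(i) Under Assumption 3.3, $I(M;z(T))\le Rd$.*

*(ii) Suppose that $gg^\top\preceq\bar\sigma^2I$, and that $|f_i|\le K$ in the peak case. Let $M$ be uniform on a finite set with at least $e^{Rd}$ elements, and let $F$ be any measurable read-out. Let $\mathcal E$ be the event that*

- *$F(z(T))=M$;*
- *$\frac1T\int_0^T\|z\|^2\mathrm dt\le P$;*
- *in the rms case, $\frac1T\int_0^T\|f\|^2\mathrm dt\le K^2$.*

*Then $\mathbb P(\mathcal E)\le e^{-cd}$, where $c>0$ depends only on $R,K,P,\sigma,\bar\sigma$.*

Information in excess of the capacity is therefore lost in a time independent of the width. Both theorems are proved in Appendices A.3 and A.4.

### 3.3 Robustness without forgetting

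Call a drift *admissible* if it is a `ReLU` network whose output layer is linear (rms case) or $K\tanh$ (peak case).

**Theorem 3.7** (Storage). *Fix $K,P,\sigma$, a type of budget, and $0<R<C$. There are $L,\rho,c>0$ such that, for all large $d$, one can find an admissible $L$-Lipschitz drift $\gamma$, a `ReLU` read-out $F$, and at least $e^{Rd}$ initial laws $\mu_w$ indexed by bit strings, with the following properties. Both networks have size polynomial in $d$. For every $w$, the solution of*
$$\mathrm dz=\gamma(z)\,\mathrm dt+\sigma\,\mathrm dW,\qquad z(0)\sim\mu_w,$$
*satisfies:*

*(i) For all $t\le e^{cd}$, $\mathbb E\|z(t)\|^2\le P$, and in the rms case $\mathbb E\|\gamma(z(t))\|^2\le K^2$.*

*(ii) With probability at least $1-e^{-cd}$, every solution $\tilde z$ driven by the same noise with $\|\tilde z(0)-z(0)\|\le\rho$ has $F(\tilde z(t))=w$ for all $t\le e^{cd}$.*

Together with Theorem 3.6(i) and Fano's inequality, this identifies $C$ as the capacity. In the rms case the drift we construct is dissipative, so the forgetting bound of Oh et al. applies to it. There is no conflict, because the constants in that bound depend on the width.

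### 3.4 Incorporating irregular observations

Let observations $x_1,x_2,\dots$ from a finite set $\mathcal X$ of bit strings arrive at deterministic times $0=t_1<t_2<\cdots$. As in Che et al. (2018), the model receives the last observation and its age:
$$X(t)=(x_j,\,t-t_j),\qquad t_j\le t<t_{j+1}.$$
An automaton is a map $\Phi:\mathcal S\times\mathcal X\to\mathcal S$, and its run is $w_j=\Phi(w_{j-1},x_j)$.

**Theorem 3.8** (Computation). *Fix $K,P,\sigma$, a type of budget, and $0<R<C$. There are $L,\rho,c,\tau>0$ such that the following holds for all large $d$. For every automaton with $|\mathcal S|\le e^{Rd}$, there are an admissible drift $\gamma(z,X)$ that is $L$-Lipschitz in $z$, a read-out $F$, and laws $(\mu_w)_{w\in\mathcal S}$, with this property.*

*For every $w_0$ and every observation sequence with $t_{j+1}-t_j\ge\tau$, the solution of*
$$\mathrm dz=\gamma(z,X(t))\,\mathrm dt+\sigma\,\mathrm dW,\qquad z(0)\sim\mu_{w_0},$$
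*obeys the budgets of Theorem 3.7(i). With probability at least $1-e^{-cd}$, every solution $\tilde z$ driven by the same noise with $\|\tilde z(0)-z(0)\|\le\rho$ satisfies*
$$F(\tilde z(t))=w_j\quad\text{whenever } t_j+\tau\le t\le\min(t_{j+1},e^{cd}).$$

*If $R<C/2$ and $\mathcal S=\{0,1\}^r$, the networks can be taken of size polynomial in $d$ and the size of a Boolean circuit for $\Phi$.*

Within the horizon, the answer does not depend on the lengths of the gaps. The range of rates cannot be increased beyond $C$, because storage is the case $\Phi(w,x)=w$. Appendix B proves Theorems 3.7 and 3.8 together.

## 4 Conclusion

Under a noise floor and budgets on the activations and the drift, wide Neural SDEs have an exact memory capacity. It is that of a Gaussian channel for a mean-square drift budget, and that of a Laplace channel for a coordinatewise one. The Langevin-type class attains it for storage and for finite-state computation on separated observations.

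These results concern representation, and we do not show that training finds such networks. Our Lipschitz constant depends on the gap to capacity, so the capacity at a prescribed Lipschitz constant remains open. We also leave open whether general circuits can be run by networks of polynomial size at rates between $C/2$ and $C$.

## A Optimal Transport and Proofs for Sections 3.1 and 3.2

### A.1 Background

We use four standard facts.

**(F1)** (Brenier, 1991; McCann, 1997.) Let $Y\in L^2$ have a positive density $q$, and let $\nu$ be a density with bounded support. There is a convex function $\varphi$ such that $\nabla\varphi(Y)\sim\nu$, and this coupling maximizes $\mathbb E[Y\cdot\xi]$ over $\xi\sim\nu$. The distributional Hessian of $\varphi$ is a positive semidefinite matrix measure. The density $\mathsf H$ of its absolutely continuous part satisfies
$$q(Y)=\nu(\nabla\varphi(Y))\det\mathsf H(Y)\quad\text{a.s.}$$

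**(F2)** If $Y_n\to Y$ in $L^2$, then $\limsup h(Y_n)\le h(Y)$. This is the lower semicontinuity of relative entropy with respect to a Gaussian.

**(F3)** If $M$ takes finitely many values and $Y\in L^2$, then $h(Y\mid M)=h(Y)-I(M;Y)$. For general $M$, $I(M;Y)$ is the supremum of $I(M';Y)$ over finite-valued functions $M'$ of $M$.

**(F4)** (Föllmer, 1985; Léonard, 2012.) Let $W$ be a $\mathbb P$-Brownian motion and $\mathrm{KL}(\mathbb Q\|\mathbb P)<\infty$. There is a progressive process $v$ such that $W-\int v\,\mathrm dt$ is a $\mathbb Q$-Brownian motion and $\frac12\mathbb E_{\mathbb Q}\int|v|^2\mathrm dt\le\mathrm{KL}(\mathbb Q\|\mathbb P)$.

### A.2 The Laplace channel

For $\lambda\ge1$ and $x\in\mathbb R$, put
$$y=y(x)=(|x|-\lambda+1)^+,\qquad V_\lambda(x)=\frac{x^2+2y-y^2}{2\lambda}. \tag{2}$$
Then $V_\lambda=x^2/(2\lambda)$ for $|x|\le\lambda-1$, and $V_\lambda=(\lambda-1)^2/(2\lambda)+y$ otherwise. Hence $q_\lambda=e^{-V_\lambda}/Z(\lambda)$ is a probability density.

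**Proof of Proposition 3.4.** The density $q$ of $U+\xi$ satisfies $|q'|\le q$ and has second moment at most $p$. Integration by parts gives
$$\int2y\,q=-\int y^2\operatorname{sgn}(x)\,q'\le\int y^2q .$$
By Gibbs' inequality,
$$h(q)\le\log Z(\lambda)+\int V_\lambda q\le\log Z(\lambda)+\frac p{2\lambda}.$$
Since $h(\xi)=\log(2e)$, we obtain $I(U;U+\xi)\le C_{\rm peak}(p)$.

For the reverse inequality, consider the distribution $q_\lambda-q_\lambda''$. On $|x|<\lambda-1$ it has the positive density $(1+1/\lambda-x^2/\lambda^2)q_\lambda$. It has positive atoms at $\pm(\lambda-1)$, vanishes elsewhere, and has mass one. If $U$ has this law, then $U+\xi$ has density $q_\lambda$, because $\frac12e^{-|x|}$ is the Green function of $1-\partial_x^2$.

The second moment of $q_\lambda$ is continuous in $\lambda$, equals $2$ at $\lambda=1$, and tends to infinity. Choose $\lambda$ so that it equals $p$. Since $\int_0^\infty(2y-y^2)e^{-y}\mathrm dy=0$, we have $h(q_\lambda)=\log Z(\lambda)+p/(2\lambda)$. This proves equality. The value is positive because $U$ is not constant.

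The last upper bound follows from $h(q)\le\frac12\log(2\pi ep)$. The lower bound follows from $h(U+\xi)\ge h(U)$ for Gaussian $U$. ∎

### A.3 A transport inequality for Itô processes

Let $\nu$ be the standard Gaussian law or the product Laplace law on $\mathbb R^d$. For $Y\in L^2$, let $\Gamma(Y)$ be the supremum of $\mathbb E[Y\cdot\xi]$ over all couplings with $\xi\sim\nu$. The independent coupling shows that $\Gamma\ge0$.

**Lemma A.1.** *Let $z_t=z_0+\int_0^tb_s\,\mathrm ds+\int_0^tg_s\,\mathrm dW_s$, with progressive coefficients and*
$$\mathbb E|z_0|^2+\mathbb E\int_0^T(|b_s|^2+|g_s|^2)\,\mathrm ds<\infty .$$
*Put $a_t=g_tg_t^\top/2$ and $D_t=\exp(\frac1d\mathbb E\log\det a_t)$. Then, with the convention $0\cdot\infty=0$,*
$$d\int_0^TD_t\,e^{(h(\nu)-h(z_t))/d}\,\mathrm dt\le\Gamma(z_T)+\int_0^T\Gamma(-b_t)\,\mathrm dt. \tag{3}$$

**Proof.** It suffices to prove (3) with $\nu$ conditioned on a centered cube. As the cube grows, the entropy converges to $h(\nu)$. Also, $\Gamma(Y)$ changes by at most $\|Y\|_{L^2}$ times a $\mathcal W_2$ distance that tends to zero.

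Let $\zeta$ be a standard Gaussian vector independent of everything else. Fix $\varepsilon>0$ and put $\tilde z_t=z_t+\varepsilon\zeta$. This vector has a positive density and finite entropy. Let $\varphi_t$ and $\mathsf H_t$ be given by (F1) for $\tilde z_t$, and set
$$\bar\varphi_t(x)=\mathbb E\,\varphi_t(x+\varepsilon\zeta).$$
The gradient of $\varphi_t$ lies in the cube almost everywhere. Hence the first three derivatives of $\bar\varphi_t$ are bounded uniformly in $t$.

*Step 1: increments of $\Gamma$.* Let $\varphi_t^*$ be the Legendre transform. Young's inequality gives
$$\Gamma(\tilde z_s)\le\mathbb E\varphi_t(\tilde z_s)+\int\varphi_t^*\,\mathrm d\nu,$$
with equality when $s=t$. Therefore
$$\Gamma(\tilde z_t)-\Gamma(\tilde z_s)\ge\mathbb E\bar\varphi_t(z_t)-\mathbb E\bar\varphi_t(z_s).$$

Take a partition of $[0,T]$, and let $\hat s$ be the first partition point after $s$. Summing over the partition and using Itô's formula, we get
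$$\Gamma(\tilde z_T)\ge\int_0^T\mathbb E\Big[b_s\cdot\nabla\bar\varphi_{\hat s}(z_s)+\operatorname{Tr}\big(a_s\nabla^2\bar\varphi_{\hat s}(z_s)\big)\Big]\mathrm ds .$$
Replace the argument $z_s$ by $z_{\hat s}$. The error is at most a constant, independent of the partition, times
$$\mathbb E\int_0^T(|b_s|+|a_s|)\min(1,|z_{\hat s}-z_s|)\,\mathrm ds .$$
It tends to zero with the mesh, by dominated convergence.

*Step 2: the drift.* Write $t=\hat s$. Since $\nabla\varphi_t(\tilde z_t)\sim\nu$,
$$\mathbb E[b_s\cdot\nabla\bar\varphi_t(z_t)]=\mathbb E[b_s\cdot\nabla\varphi_t(\tilde z_t)]\ge-\Gamma(-b_s).$$

*Step 3: the diffusion.* Dropping the singular part of the Hessian gives $\nabla^2\bar\varphi_t(x)\succeq\mathbb E\,\mathsf H_t(x+\varepsilon\zeta)$. By (F1),
$$\mathbb E\log\det\mathsf H_t(\tilde z_t)=h(\nu)-h(\tilde z_t).$$
The arithmetic–geometric mean inequality and Jensen's inequality now yield
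$$\mathbb E\operatorname{Tr}\big(a_s\nabla^2\bar\varphi_t(z_t)\big)\ge d\,\mathbb E\Big[\big(\det a_s\,\det\mathsf H_t(\tilde z_t)\big)^{1/d}\Big]\ge d\,D_s\,e^{(h(\nu)-h(\tilde z_t))/d}.$$

Let the mesh tend to zero, and then let $\varepsilon\to0$. Use (F2) and Fatou's lemma in each limit. Since $\Gamma(\tilde z_T)\to\Gamma(z_T)$, we obtain (3). ∎

Now let $M$ be finite-valued and known at time $0$. Apply the lemma conditionally on each value of $M$, and average using Jensen's inequality. Write $[Y]=(\mathbb E\|Y\|^2)^{1/2}$. For Gaussian $\nu$, Cauchy–Schwarz gives $\Gamma(Y)\le d\,[Y]$, so
$$\sqrt{2\pi e}\int_0^TD_t\,e^{-h(z_t\mid M)/d}\,\mathrm dt\le[z_T]+\int_0^T[b_t]\,\mathrm dt. \tag{4}$$

For Laplace $\nu$, we have $\mathbb E|\xi|_1=d$ and $\mathbb E|\xi|^2=2d$. If $b=f+u$ with all $|f_i|\le K$, it follows that
$$2e\int_0^TD_t\,e^{-h(z_t\mid M)/d}\,\mathrm dt\le\sqrt2\,[z_T]+KT+\sqrt2\int_0^T[u_t]\,\mathrm dt. \tag{5}$$

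**Proof of Theorem 3.5.** By (F3) we may take $M$ finite-valued. Since $M\to z(t)\to z(T)$ is a Markov chain,
$$h(z(t)\mid M)=h(z(t))-I(M;z(t))\le\tfrac d2\log(2\pi eP)-I(M;z(T)).$$
Substitution in (4) gives
$$T\,\overline D\,e^{I(M;z(T))/d}/\sqrt P\le\sqrt P+KT,$$
which is the claim. ∎

### A.4 The converse

The next lemma needs no Markov property, so it can be used after a change of measure.

**Lemma A.2.** *For each $\epsilon>0$ there are $T_0,\eta>0$, depending only on $\epsilon,K,P,\sigma$, with the following property. Let $z$ be as in Lemma A.1, with $T\ge T_0$, $g_tg_t^\top\succeq\sigma^2I$ and $b=f+u$. Suppose that $z$ and $f$ obey Assumption 3.3, and that $\frac1T\int_0^T[u_t]^2\mathrm dt\le\eta^2$. Then every finite-valued $M$ known at time $0$ satisfies*
$$\inf_{t\le T}I(M;z_t)\le(C+\epsilon)d .$$

**Proof.** Put $D=\sigma^2/2$. Measure space in units of $D/K$ and time in units of $D/K^2$. We may then assume $K=1$, $a_t\succeq I$ and $P=p$. Below, $o(1)$ refers to $T\to\infty$ and $\eta\to0$, uniformly in $d$ and in the process.

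Choose $T'\in[T-\sqrt T,T]$ with $[z_{T'}]^2\le p\sqrt T$. Let $\langle\cdot\rangle$ denote the time average on $[0,T']$. The budgets hold on this interval up to a factor $1+o(1)$, and $[z_{T'}]/T'=o(1)$. By (4), (5) and Jensen's inequality,
$$\frac1d\langle h(z_t\mid M)\rangle\ge\begin{cases}\frac12\log(2\pi e)-o(1)&\text{(rms)},\\[2pt] \log(2e)-o(1)&\text{(peak)}.\end{cases} \tag{6}$$

In the rms case, $\frac1d\langle h(z_t)\rangle\le\frac12\log(2\pi ep)+o(1)$. Subtracting (6) finishes the proof.

In the peak case, fix $\lambda\ge1$ and $Y>0$, and let $y$ be as in (2). Let $\chi$ be the even convex function with $\chi(0)=0$ and $|\chi'|=\min(y,Y)^2$. Then $\chi''=2y\mathbf 1_{y<Y}$ almost everywhere, $0\le\chi\le Y^2|x|$, and
$$2y-y^2\le\chi''-|\chi'|+2x^2/Y. \tag{7}$$
For $y<Y$ this is immediate. For $y\ge Y$, use $y\le x^2/Y$.

Itô's formula applies to $\chi$, because $\chi'$ is Lipschitz. Since $a_{ii}\ge1$ and $|f_i|\le1$,
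$$\int_0^{T'}\mathbb E(\chi''-|\chi'|)(z_{t,i})\,\mathrm dt\le Y^2\,\mathbb E|z_{T',i}|+Y^2\int_0^{T'}\mathbb E|u_{t,i}|\,\mathrm dt .$$
After averaging over $i$ and dividing by $T'$, the right side is $o(1)$ for fixed $Y$.

Gibbs' inequality gives $h(z_t)\le d\log Z(\lambda)+\sum_i\mathbb EV_\lambda(z_{t,i})$. Together with (2) and (7), this yields
$$\frac1d\langle h(z_t)\rangle\le\log Z(\lambda)+\frac p{2\lambda}\Big(1+\frac2Y\Big)+o(1).$$
Subtract (6). Choose $\lambda$ nearly optimal, then $Y$ large, and finally $T_0$ and $\eta$. ∎

**Proof of Theorem 3.6.** Take $\epsilon=(R-C)/3$ in Lemma A.2. Part (i) follows with $u=0$, by (F3) and data processing.

For (ii), we may assume $\mathbb P(\mathcal E)=e^{-c'd}>0$. Put $\mathbb Q=\mathbb P(\cdot\mid\mathcal E)$, so that $\mathrm{KL}(\mathbb Q\|\mathbb P)=c'd$. The density of $\mathbb Q$ is bounded, so $z$, $f$ and $g$ remain square integrable. The budgets hold $\mathbb Q$-almost surely. By (F4), the drift under $\mathbb Q$ is $f+u$, where $u=gv$ and
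$$\frac1T\int_0^T\mathbb E_{\mathbb Q}\|u_t\|^2\,\mathrm dt\le\frac{2\bar\sigma^2c'}T .$$

Fix $t\le T$. Let $\mathsf k(\cdot\mid z(t))$ be the $\mathbb P$-law of $F(z(T))$ given $(M,z(t))$. It does not depend on $M$, by the Markov property. Under $\mathbb Q$ the read-out equals $M$. The chain rule for the relative entropy of $(M,z(t),F(z(T)))$ therefore gives
$$\begin{aligned}c'd&\ge Rd-H_{\mathbb Q}(M)+\mathbb E_{\mathbb Q}\big[-\log\mathsf k(M\mid z(t))\big]\\&\ge Rd-H_{\mathbb Q}(M)+H_{\mathbb Q}(M\mid z(t))\\&=Rd-I_{\mathbb Q}(M;z(t)).\end{aligned}$$

Set $c=\min\{\epsilon,\ \eta^2T_0/(2\bar\sigma^2)\}$. If $c'\le c$, then Lemma A.2 under $\mathbb Q$ gives $R-\epsilon\le C+\epsilon$, a contradiction. Hence $c'>c$. ∎

## B Coding and Proofs for Sections 3.3 and 3.4

The drift will pull each neuron toward a target:
$$\gamma_i(z,X)=-\psi\big(z_i-c_i(z,X)\big). \tag{8}$$
The target is obtained by decoding the current state and encoding the result again. All constants in this appendix are independent of $d$ and of the automaton.

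### B.1 Background

**(G1)** (Channel coding; Gallager, 1968, Chapter 7.) Let $U,\xi$ be independent, with $\mathbb EU^2<Q$ and $I(U;U+\xi)>R_1$. For every error level, there are $n,\ell$ with $\ell\log2\ge nR_1$, and $2^\ell$ codewords in $\mathbb R^n$ of squared norm at most $nQ$, with the following property. Under additive i.i.d. noise distributed as $\xi$, some decoder recovers every codeword with at most that error probability.

**(G2)** (Zyablov, 1971; Sipser & Spielman, 1996.) For every $\epsilon_0>0$ there is $\delta>0$ such that binary codes of rate at least $1-\epsilon_0$ exist at all large lengths, with circuits of polynomial size for encoding and for correcting a fraction $6\delta$ of errors.

**(G3)** (Burckel et al., 2014.) For every finite set $S$, each map $S^k\to S^k$ is a composition of at most $4k-3$ maps that each change only one coordinate.

### B.2 A single neuron

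Put $D=\sigma^2/2$. Take $\psi(u)=\alpha u$ in the rms case, and $\psi(u)=K\tanh(\kappa u)$ in the peak case. Let $\xi$ have the invariant law of $\mathrm d\xi=-\psi(\xi)\,\mathrm dt+\sigma\,\mathrm dW$. Its density is proportional to $\exp(-D^{-1}\int_0^u\psi)$.

Since $0<R<C$, we can choose $\psi$, a random variable $U$, and numbers $Q$ and $R_1>R$ such that
$$\mathbb EU^2<Q,\qquad Q+\mathbb E\xi^2<P,\qquad I(U;U+\xi)>R_1,\qquad\mathbb E\psi(\xi)^2<K^2. \tag{9}$$

In the rms case, $\xi\sim N(0,D/\alpha)$ and $\mathbb E\psi(\xi)^2=\alpha D$. Take $\alpha$ slightly below $K^2/D$, and take $U$ Gaussian with variance slightly below $P-D/\alpha$.

In the peak case, $C_{\rm peak}$ is concave, hence continuous, on $(2,\infty)$. Take the optimal input of Proposition 3.4 for a value slightly below $p$, scaled by $D/K$. As $\kappa\to\infty$, the law of $\xi$ converges to the Laplace law of scale $D/K$, together with its second moment. Lower semicontinuity of mutual information gives (9) for large $\kappa$.

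**Lemma B.1.** *Fix $B$. Let $\mathrm dy=-\psi(y-c(t))\,\mathrm dt+\sigma\,\mathrm dW$, where $c$ is progressive with $|c|\le B$, and $y(0)\sim c_0+\xi$ with $|c_0|\le B$.*

*(i) We have $\sup_t\mathbb Ey(t)^4\le A$, where $A$ depends only on $B,\psi,\sigma$.*

*(ii) The distance between two solutions with the same target and noise is non-increasing.*

*(iii) For each $\epsilon_1>0$ there is $\tau_0\ge1$, depending only on $\epsilon_1,B,\psi,\sigma$, with the following property. If the target equals a deterministic constant $\bar c$ on $[t-\tau_0,t]$, then the laws of $y(t)$ and $\bar c+\xi$ are within $\epsilon_1$ in $\mathcal W_2$.*

**Proof.** For $|y|\ge B+1$, the drift points inward with size at least $\psi(1)$. For small $\varepsilon$, the generator applied to $V=\cosh(\varepsilon y)$ is thus at most $A_1-A_2V$, with constants $A_1,A_2>0$. This proves (i). Part (ii) holds because $\psi$ is increasing.

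For (iii), compare $y$ with a stationary solution $\bar c+\xi^*$ that starts at time $t-\tau_0$ and uses the same noise. Let $\Delta$ be their initial distance. On $\{\Delta\le r\}$, their final distance is at most $re^{-m_r\Lambda}$. Here $m_r=\min_{|u|\le r+1}\psi'(u)>0$, and $\Lambda$ is the time spent by $\xi^*$ in $[-1,1]$. By recurrence, $\Lambda\to\infty$ in probability as $\tau_0\to\infty$.

By (i) and (ii), the event $\{\Delta>r\}$ contributes $O(r^{-2})$ to the mean square distance. Choose $r$ first and then $\tau_0$. ∎

### B.3 Registers and a Lipschitz decoder

Choose $\epsilon_0$ with $(1-\epsilon_0)R_1>R$, and take $\delta$ from (G2). Use (G1) with error level $\delta/16$ to fix an inner code $(c_u)_{u\in\{0,1\}^\ell}\subset\mathbb R^n$. Its coordinates are bounded by $B=\sqrt{nQ}$.

Approximate its decoder in $L^1$ of the sum of the $2^\ell$ output laws, and clip the result. This gives a fixed, Lipschitz `ReLU` network $\beta:\mathbb R^n\to[0,1]^\ell$ such that
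$$\ell^{-1}\,\mathbb E\,|\beta(c_u+\xi^{(n)})-u|_1\le\delta/8\quad\text{for every }u, \tag{10}$$
where $\xi^{(n)}$ consists of independent copies of $\xi$.

Let $k$ be a large even constant. Divide the neurons into registers $0,1,\dots,k$, each with $N=\lfloor d/((k+1)n)\rfloor$ blocks of $n$ neurons. The $O(1)$ remaining neurons always have target $0$.

Let $\operatorname{Enc}:\{0,1\}^m\to\{0,1\}^{\ell N}$ be the code from (G2). Let $\operatorname{Cod}(w)\in\mathbb R^{nN}$ be obtained by applying the inner code to each block of $\operatorname{Enc}(w)$. For large $k$ and then large $d$,
$$km\log2\ge\frac k{k+1}(1-\epsilon_0)R_1d-O(1)\ge Rd .$$
So registers $1,\dots,k$ can hold $e^{Rd}$ states. Register $0$ is a spare.

For the state $z^r$ of register $r$, apply $\beta$ blockwise and define
$$\Delta_w(z^r)=\frac{|\beta(z^r)-\operatorname{Enc}(w)|_1}{\ell N},\qquad \phi^r=\operatorname{clip}\Big(2-\min_w\frac{\Delta_w(z^r)}\delta\Big).$$
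Since $d/N$ is bounded, Cauchy–Schwarz shows that these functions are $L_0$-Lipschitz for $\|\cdot\|$, with a constant $L_0$.

Distinct outer codewords differ in more than a fraction $4\delta$ of their positions. Hence, on $\{\phi^r>0\}$, there is a unique word $\hat w^r$ with $\Delta_{\hat w^r}<2\delta$, and it is locally constant there. A product with a vanishing gate is understood to be zero.

**Lemma B.2.** *A `ReLU` network of polynomial size computes $\phi^r$ and $\phi^r\hat w^r$ exactly, for every $z^r$.*

**Proof.** Extend Boolean circuits to inputs in $[0,1]$ by using $\min$, $\max$ and $1-u$. Divide $[1/3,2/3]$ into $\ell N+1$ equal intervals. Let $\operatorname{th}_j$ rise linearly from $0$ to $1$ on the $j$th interval and be constant on either side. With $\operatorname{Dec}$ the outer decoder, put
$$v_j=\operatorname{Dec}\big(\operatorname{th}_j(\beta(z^r))\big),\qquad \bar v_j=\operatorname{clip}(3v_j-1),$$
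$$\phi_j=\operatorname{clip}\Big(2-\frac{|\beta(z^r)-\operatorname{Enc}(\bar v_j)|_1}{\delta\ell N}-6\sum_i\min(v_{j,i},1-v_{j,i})\Big).$$

If $\phi_j>0$, no coordinate of $v_j$ lies in $[1/3,2/3]$. Then $\bar v_j$ is Boolean, $\bar v_j=\hat w^r$, and $\phi_j\le\phi^r$.

Conversely, suppose $\phi^r>0$. For some $j$, none of the $\ell N$ coordinates of $\beta(z^r)$ lies in the interior of the $j$th interval. The thresholded vector is then Boolean. Each incorrect bit contributes at least $1/3$ to $|\beta(z^r)-\operatorname{Enc}(\hat w^r)|_1$, so fewer than $6\delta\ell N$ bits are incorrect. Thus $v_j=\hat w^r$ and $\phi_j=\phi^r$.

It follows that $\phi^r=\max_j\phi_j$ and, coordinatewise, $\phi^r\hat w^r=\max_j\min(\phi_j,\bar v_j)$. ∎

**Lemma B.3.** *Let $J$ be a nonempty set of registers, let $\omega\in[0,1]$, and put $\theta=\min(\omega,\min_{r\in J}\phi^r)$. Let $G$ be a Boolean circuit with $m$ outputs. Then*
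$$\theta\,\operatorname{Cod}\big(G((\hat w^r)_{r\in J},x)\big)$$
*is computed from $(z,\omega,x)$ by a `ReLU` network of size polynomial in $d$ and the size of $G$. For each $\omega$ and each bit string $x$, it is $BL_0$-Lipschitz in $z$.*

**Proof.** We have $\theta\hat w^r=\min(\theta,\phi^r\hat w^r)$ and $\theta x=\min(\theta,x)$. On bits scaled by $\theta$, the gates AND, OR and NOT are $\min$, $\max$ and $u\mapsto\theta-u$. Evaluate $G$, then $\operatorname{Enc}$, and then the indicators of the block values in this way. The required vector is a linear function of the scaled indicators.

For the Lipschitz bound, take two points $z,z'$. If $\theta$ is positive on the segment joining them, the decoded words are constant on it. Otherwise the segment contains a zero of $\theta$, so $\theta(z)+\theta(z')\le L_0\|z-z'\|$. In both cases, each output coordinate changes by at most $BL_0\|z-z'\|$. There are at most $d$ output coordinates, which gives the claim. ∎

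### B.4 Proof of Theorems 3.7 and 3.8

We use small constants $\epsilon_1$ and $\vartheta\le1$, fixed in Steps 3 and 5, and take $\tau_0$ from Lemma B.1(iii).

**Step 1: the program and the drift.** Embed $\mathcal S$ in $(\{0,1\}^m)^k$ and extend each $\Phi(\cdot,x)$ arbitrarily. By (G3), it is a sequence of at most $4k-3$ single-register updates. Insert trivial updates to obtain exactly $4k-3$ sweeps through registers $1,\dots,k$. The order of the registers is then independent of $x$.

Split each update into two *moves*. The first writes the new value into the spare register, and the second copies it to its destination. Move $i$ thus has a destination $r_i$, a source set $J_i$ not containing $r_i$, and a Boolean function $G_i$.

Give the moves consecutive time slots of length $\tau_0+2\vartheta$, and set $\tau=2k(4k-3)(\tau_0+2\vartheta)$. Let $\omega_i$ be the following function of the age of the last observation. It vanishes outside slot $i$. Within the slot, it rises linearly to $1$ in time $\vartheta$, stays on this *plateau* for time $\tau_0$, and falls linearly to $0$.

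The target of register $r$ is
$$\begin{aligned}c^r={}&\min\Big(\phi^r,\ 1-\sum_{i:r_i=r}\omega_i\Big)\operatorname{Cod}(\hat w^r)\\&+\sum_{i:r_i=r}\min\Big(\omega_i,\ \min_{r'\in J_i}\phi^{r'}\Big)\operatorname{Cod}\big(G_i((\hat w^{r'})_{r'\in J_i},x)\big).\end{aligned} \tag{11}$$
The gates sum to at most one, so every target coordinate is bounded by $B$. The number of terms is constant. By Lemma B.3, the drift (8) is admissible and has a Lipschitz constant $L$ independent of $d$.

The read-out is $(\phi^r\hat w^r)_{1\le r\le k}$. Under $\mu_w$, the registers start at the codewords for $w$, with the zero word in the spare. Independent copies of $\xi$ are added to all neurons.

**Step 2: the ideal process.** Fix $w_0$ and the observations. The program assigns a *nominal word* to each register at each time. For the destination of a move, let this word change in the middle of the plateau.

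Let $c^*(t)$ be (11) with every $\phi^r$ replaced by $1$ and every $\hat w^r$ by its nominal word. This target is deterministic. Define
$$\mathrm dy_j=-\psi(y_j-c_j^*(t))\,\mathrm dt+\sigma\,\mathrm dW_j,\qquad y(0)=z(0). \tag{12}$$
The coordinates of $y$ are independent.

Call a register *settled* if each of its coordinates is within $\epsilon_1$, in $\mathcal W_2$, of the corresponding nominal codeword coordinate plus $\xi$. All registers are initially settled. By Lemma B.1(ii), a settled register stays settled while its target remains that codeword.

The ideal target of a destination equals its new codeword from the start of the plateau, including during the falling ramp. By Lemma B.1(iii), it is settled at the end of the plateau. Hence a register can be unsettled only during its own rising ramp and plateau. In particular, at most one register is unsettled at any time.

Call a register *needed* except in the interior of a plateau during which it is being written. Inspection of (11) gives the following implication:
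$$\text{if every needed register has }\Delta_w\le\delta\text{ for its nominal word }w,\text{ then }c=c^*. \tag{13}$$

**Step 3: exponential reliability.** Suppose that a register is settled on $w$ at time $t$. Let $y^{(b)}$ be its $b$th block, and let $u_b$ be the corresponding block of $\operatorname{Enc}(w)$. The variables
$$Y_b=\sup_{t\le t'\le t+\vartheta}\ell^{-1}\big|\beta(y^{(b)}(t'))-u_b\big|_1,\qquad 1\le b\le N,$$
are independent and lie in $[0,1]$.

By Lemma B.1(i), the expected oscillation of a block over this interval is $O(\sqrt\vartheta)$. Together with (10) and the Lipschitz continuity of $\beta$, this gives
$$\mathbb EY_b\le\delta/8+O(\epsilon_1+\sqrt\vartheta)\le\delta/4,$$
once $\epsilon_1$ and $\vartheta$ are small. Hoeffding's inequality yields
$$\mathbb P\Big(\sup_{t\le t'\le t+\vartheta}\Delta_w(y^r(t'))>\delta/2\Big)\le e^{-N\delta^2/8}.$$

For $T\ge1$, the times up to $T$ at which a register is needed are covered by $O(T)$ such intervals, with $w$ the relevant nominal word. Each rising ramp is one of these intervals.

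Since $N$ is proportional to $d$, a union bound gives $c>0$ and, for large $d$, an event $\mathcal G$ of probability at least $1-e^{-cd}$. On $\mathcal G$, every needed register of $y$ has $\Delta_w\le\delta/2$ at all times up to $e^{cd}$.

**Step 4: the true and perturbed processes.** Put $\rho=\delta/(2L_0)$. The noise is additive, so both (12) and the true equation have unique pathwise solutions from every initial state.

Let $\tilde y$ solve (12) from any point within $\rho$ of $z(0)$. By Lemma B.1(ii), $\|\tilde y(t)-y(t)\|\le\rho$ for all $t$. On $\mathcal G$, every needed register of $\tilde y$ therefore has $\Delta_w\le\delta$.

By (13), $\tilde y$ solves the true equation up to time $e^{cd}$, so it equals $\tilde z$. When $t_j+\tau\le t\le t_{j+1}$, all registers are needed and their nominal words represent $w_j$. This proves the statement about the read-out.

**Step 5: the budgets.** On a settled register, the mean square activation per neuron is at most
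$$\big(\sqrt{Q+\mathbb E\xi^2}+\epsilon_1\big)^2 .$$
By Lemma B.1(i), the unsettled register and the remaining neurons contribute $O(1/k)+O(k/d)$ to $\mathbb E\|y(t)\|^2$. The implied constants do not depend on $k$.

On $\mathcal G$ we have $z=y$. The same lemma applies to the true process, so
$$\mathbb E\big[\|z(t)\|^2\mathbf 1_{\mathcal G^c}\big]\le\sqrt A\,e^{-cd/2}.$$
By (9), the total is at most $P$ if $k$ is large, $\epsilon_1$ is small and $d$ is large.

In the rms case, consider a register that is not the destination of the current move. It is settled and its target is its codeword, so its mean square drift is at most $(\sqrt{\mathbb E\psi(\xi)^2}+\alpha\epsilon_1)^2$. The other contributions are bounded as above, because $|\gamma_i|\le\alpha(|z_i|+B)$. The last inequality in (9) gives the drift budget.

**Step 6: network size.** For storage, use the program with no moves. The drift is then autonomous, and every register is always needed. Lemmas B.2 and B.3 give polynomial size. This proves Theorem 3.7.

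Finally, let $R<C/2$ and $\mathcal S=\{0,1\}^r$. Run the construction at a rate between $2R$ and $C$, keeping the state in the first $k/2$ data registers. Write the value of $\Phi$ into the other $k/2$ registers, and then copy it back. This takes $k$ updates, each of which is a copy or a part of the circuit for $\Phi$. Lemma B.3 gives the size bound and completes the proof of Theorem 3.8. ∎
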